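# A SEQUENTIAL CONVEX METHOD FOR GLOBAL MINIMIZERS OF THE SMOOTHED NEAREST LOW-RANK CORRELATION MATRIX PROBLEM

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li and Qi showed that their sequential method for the nearest low-rank correlation matrix problem has a stationary accumulation point, provided that a subsequence of iterates and multipliers converges. We give a randomized sequential method that reaches a global minimizer on smoothed data. The input is an arbitrary $n\times n$ correlation matrix whose principal component loadings have been randomly perturbed at a level $\sigma$. Fix the target rank, $\sigma$, and a failure probability $\delta$, and let $n$ be large. With probability at least $1-\delta$ over the input, a run of $O(\log n)$ convex subproblems followed by Newton's method has an inverse polynomial probability of converging quadratically to a global minimizer. Restarting gives global accuracy $\varepsilon$ in $n^{O(1)}(1+\log\log(1/\varepsilon))$ steps. A final phase ensures stationarity for every input, with no assumption on multipliers. A bound that is also polynomial in $1/\sigma$ would solve the maximum cut problem in randomized polynomial time.

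**Key words.** low-rank correlation matrix, global optimization, smoothed analysis, quadratic semidefinite programming, quadratic convergence

**AMS subject classifications.** 90C26, 90C22, 68Q25

## 1. Introduction.

This paper is about finding a global solution of

$$
\begin{array}{ll}\min\limits_{X\in\mathcal S^n}& f(X):=\frac12\|X-C\|^2\\ \text{s.t.}&\operatorname{diag}(X)=e,\ X\succeq0,\ \operatorname{rank}(X)\le r.\end{array}\tag{1}
$$

Here $\mathcal S^n$ is the space of symmetric matrices of order $n$, $\|\cdot\|$ is the Frobenius norm, $e$ is the all-ones vector, and $1\le r<n$. We assume that $C$ is itself a correlation matrix, of any rank. This is the usual situation when the number of factors in an interest rate model is reduced [8, 14].

Li and Qi [12] rewrote (1) as

$$
\min\{f(X):\ \operatorname{diag}(X)=e,\ X\succeq0,\ \langle X,U\rangle=n,\ \langle I,U\rangle=r,\ 0\preceq U\preceq I\},\tag{2}
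$$

and alternated a convex subproblem in $X$ with an explicit update of $U$. Their convergence theorem [12, Thm. 3.2] states that if the iterates and the subproblem multipliers converge along a subsequence, then the limit is stationary for (2). The hypothesis can fail. Take $r=1$, a zero initial multiplier, and $X^0=C=\left[\begin{smallmatrix}1&1&0\\1&1&0\\0&0&1\end{smallmatrix}\right]$. Then every subproblem is solved by the infeasible matrix $C$. Moreover, stationarity does not bound the distance to the optimal value. Li and Qi close their paper by asking for an understanding of local and global minima that would allow one to move toward them.

Most other guarantees for (1) are also local. This applies to majorization [14], geometric optimization [8], penalty methods [6, 7], and the recent augmented Lagrangian method of Hou, Peng, and Ding [9]. The exact penalty theorems in [3, 15] preserve the global minimizers, but the penalized problem is still nonconvex. The Lagrangian test in [17, 8] certifies global optimality only when there is no duality gap.

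Global guarantees for related problems need other kinds of structure. They concern semidefinite programs with a rank bound of order $\sqrt n$ [5], objectives of bounded rank [11], planted models [18], or stable instances [4]. Approximation schemes for dense problems [1] have costs exponential in the reciprocal of the accuracy. We know of no published polynomial bound for computing a global minimizer of (1) under the following model. It is a smoothed model in the sense of Spielman and Teng [16], with bounded densities as in Beier and Vöcking [2].

DEFINITION 1.1. *Let $0<\sigma<1$. A random correlation matrix $C$ is $\sigma$-smoothed if $C_{il}=\langle b_i,b_l\rangle$ for $i\ne l$, where the $b_i$ are the rows of a random $n\times n$ matrix $B=(b_{ij})$ such that*

(a) *$\|b_i\|\le1$ for all $i$;*

(b) *for every $d\ge1$, deleting the first $d$ columns of $B$ leaves a matrix of spectral norm at most $\sqrt{n/d}$;*

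(c) *the entries are independent, and $b_{ij}$ has a density bounded by $j/\sigma$.*

Every correlation matrix $\widehat C$ has such a perturbation. Write $\widehat C=P\Lambda P^T$ with the eigenvalues in nonincreasing order, let $\widehat B=P\Lambda^{1/2}$, and put

$$
b_{ij}=(1-\sigma)\widehat b_{ij}+\frac{\sigma}{2j}\,\zeta_{ij},\qquad \zeta_{ij}\ \text{independent and uniform on }[-1,1].\tag{3}
$$

Conditions (a)–(c) follow from $\sum_j(2j)^{-2}<1$, $\lambda_{d+1}(\widehat C)\le n/d$, and $\sum_{j>d}j^{-2}\le1/d$. Also $|C_{il}-\widehat C_{il}|\le4\sigma$ for all $i,l$. Nothing is assumed about the rank of $\widehat C$, its spectral gaps, its distance to the feasible set, or the duality gap.

Our main result is proved in section 4.

THEOREM 1.2. *There is an absolute constant $a_0$ such that the following holds with $\kappa:=(2r/\sigma)^{a_0}$. Let $0<\delta<1$ and $n\ge\kappa/\delta$, and let $C$ be $\sigma$-smoothed. With probability at least $1-\delta$ over $C$, problem* (1) *has a global minimizer $\overline X$ with the following property. A run of Algorithm* 3.1, *which solves $\lceil12\log_2n\rceil$ convex subproblems and then takes Newton steps, generates with probability at least $n^{-\kappa/\delta}$ feasible matrices $X^\ell$ such that*

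$$
\|X^\ell-\overline X\|\le n^{-2^\ell}\quad\text{and}\quad f(X^\ell)-f(\overline X)\le n^{-2^\ell},\qquad \ell=0,1,\ldots.
$$

The complete method restarts the algorithm and finishes with the subproblem of Li and Qi at a fixed multiplier.

COROLLARY 1.3. *Let $0<\varepsilon\le1/2$. Make $\lceil n^{1+\kappa/\delta}\rceil$ independent runs of Algorithm* 3.1, *each with $\lceil\log_2\log_2(1/\varepsilon)\rceil$ Newton steps. Start iteration* (5) *below from the output $Y^0$ with the least objective value.*

(i) *For every correlation matrix $C$, all iterates $Y^k$ are feasible, and every accumulation point of $(Y^k,U^k)$ is stationary for* (2).

(ii) *Under the assumptions of Theorem* 1.2, *with probability at least $1-\delta-e^{-n}$, every $f(Y^k)$, $k\ge0$, is within $\varepsilon$ of the global minimum.*

The global guarantee is the contribution of this paper. It concerns the perturbed matrix $C$, and its cost is polynomial when $r$, $\sigma$, and $\delta$ are fixed.

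The idea is as follows. Let $A:=(C+I)^{1/2}$. For $V\in\mathbb R^{n\times r}$ with unit rows,

$$
f(VV^T)=\tfrac12\|V^TV\|^2-\|AV\|^2+\tfrac12\|C\|^2+n.\tag{4}
$$

We linearize the concave term, as in the DC algorithm [13], and add Gaussian noise of size $t$ to the point of linearization. Moving the center of that noise by a distance $\rho$ costs a factor of order $\exp(-\rho^2/t^2)$ in the probability of a likely event, whatever the dimension. We may therefore analyze a step as if it were centered at a global minimizer. Its error is then controlled by a sum of $n$ one-row quantities, and smoothing makes the mean of this sum $O(t^2)$, independently of $n$. Hence each halving of $t$ has a bounded average cost in the logarithm of the success probability.

Section 2 treats stationarity and collects inequalities at a global minimizer. Section 3 presents the algorithm and bounds its success probability for every input. Section 4 estimates that bound on smoothed data. Section 5 discusses the dependence on $\sigma$, and section 6 concludes.

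Notation: $\mathcal C_r$ is the feasible set of (1), and $\mathcal V$ is the set of $n\times r$ matrices with unit rows. Rows are denoted by lowercase letters and treated as column vectors. $B_d$ consists of the first $d$ columns of $B$. We write $\|\cdot\|_2$ for the spectral norm, $s_r(\cdot)$ for the $r$th largest singular value, and $\operatorname{Diag}(y)$ for the diagonal matrix with diagonal $y$.

## 2. Preliminaries.

The results of this section hold for every correlation matrix $C$.

**2.1. Stationary points.** The KKT system [12, eq. (11)] can be written as follows. A feasible pair $(X,U)$ of (2) is stationary if there are $y,\mu,\nu,R$ such that the matrices

$$
X-C-\operatorname{Diag}(y)-\mu U,\qquad R,\qquad R-\mu X-\nu I
$$

are positive semidefinite and orthogonal to $X$, $I-U$, and $U$, respectively.

Let $Y^0\in\mathcal C_r$ and $\mu:=16n^2$. With $U^k$ the projector onto the span of $r$ leading eigenvectors of $Y^k$, define

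$$
Y^{k+1}:=\arg\min\{f(Y)+\mu\langle I-U^k,Y\rangle:\ \operatorname{diag}(Y)=e,\ Y\succeq0\}.\tag{5}
$$

This is the subproblem of [12] without its quadratic penalty. It is also the majorized penalty step of [7].

PROPOSITION 2.1. *All $Y^k$ belong to $\mathcal C_r$, the values $f(Y^k)$ are nonincreasing, and every accumulation point of $(Y^k,U^k)$ is stationary for* (2).

*Proof.* Suppose $Y^k\in\mathcal C_r$, and write $Y=Y^{k+1}$ and $U=U^k$. Any two correlation matrices are at distance at most $2n$. Since $\langle I-U,Y^k\rangle=0$, strong convexity gives

$$
f(Y)+\mu\langle I-U,Y\rangle+\tfrac12\|Y-Y^k\|^2\le f(Y^k)\le2n^2.\tag{6}
$$

By Slater's condition, there is $y$ with

$$
S:=Y-C+\mu(I-U)-\operatorname{Diag}(y)\succeq0,\qquad SY=0.\tag{7}
$$

The rows of $Y^{1/2}$ have unit length, so $|((I-U)Y)_{ii}|\le\|(I-U)Y^{1/2}\|\le\sqrt{2n^2/\mu}$. The diagonal of $SY=0$ then yields $|y_i|\le(2+4\sqrt2)n^2$. For a unit vector $z\in\ker U$, we obtain

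$$
z^TSz\ge16n^2-2n-(2+4\sqrt2)n^2>0.
$$

Thus $\operatorname{rank}(S)\ge n-r$, and $Y\in\mathcal C_r$.

By induction, (6) holds for all $k$, so $Y^{k+1}-Y^k\to0$. The multipliers $y$ are bounded. We can therefore pass to the limit in (7) at any accumulation point $(Y^*,U^*)$, with $y\to y^*$ along a further subsequence. The required multipliers are $(y^*-\mu e,\mu,0,\mu Y^*)$. □

**2.2. Inequalities at a global minimizer.** Let $\mathcal K$ be the compact convex set of pairs $(V,Q)$, with $V\in\mathbb R^{n\times r}$ and $Q=(Q_1,\ldots,Q_n)$, such that

$$
\begin{bmatrix}1&v_i^T\\v_i&Q_i\end{bmatrix}\succeq0,\qquad\operatorname{trace}(Q_i)=1,\qquad i=1,\ldots,n.
$$

For $M\in\mathbb R^{n\times r}$, put

$$
q_M(V,Q):=\tfrac12\Big\|\sum_iQ_i\Big\|^2-2\langle AM,V\rangle.
$$

Fix a global minimizer $\overline X=\overline V\,\overline V^T$ of (1), where $\overline V\in\mathcal V$ has rows $u_i$. Let $T:=\overline V^T\overline V$, $\overline M:=A\overline V$, and $\overline Q_i:=u_iu_i^T$. Let $h_i$ be the rows of $A\overline M$, and define

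$$
g_i(w):=w^TTw-u_i^TTu_i-2\langle h_i,w-u_i\rangle,\qquad
\psi_i(z):=\max_{\|w\|=1}\{\langle z,w-u_i\rangle-g_i(w)\}.
$$

Each $\psi_i$ is convex and nonnegative. Expanding (4) gives, for $W\in\mathcal V$,

$$
0\le f(WW^T)-f(\overline X)=\sum_ig_i(w_i)+\tfrac12\|W^TW-T\|^2-\|A(W-\overline V)\|^2.\tag{8}
$$

LEMMA 2.2. (i) *If $W$ is obtained from $\overline V$ by replacing row $i$ with a unit vector $w$, then*

$$
0\le f(WW^T)-f(\overline X)\le g_i(w)-\|w-u_i\|^2.
$$

*In particular, $\psi_i(z)\le\|z\|^2/4$.*

(ii) *Let $(V,Q)\in\mathcal K$ and $D:=q_{\overline M}(V,Q)-q_{\overline M}(\overline V,\overline Q)$. For every $Z\in\mathbb R^{n\times r}$,*

$$
\|A(V-\overline V)\|^2\le D\qquad\text{and}\qquad\langle Z,V-\overline V\rangle-D\le\sum_i\psi_i(z_i).
$$

*Proof.* (i) Apply (8), using $(A^2)_{ii}=2$ and $\frac12\|ww^T-u_iu_i^T\|^2=1-\langle w,u_i\rangle^2\le\|w-u_i\|^2$.

(ii) We first construct random unit vectors $w_i$ with $\mathbb Ew_i=v_i$ and $\mathbb Ew_iw_i^T=Q_i$. If $\|v_i\|=1$, take $w_i=v_i$. Otherwise write

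$$
Q_i-v_iv_i^T=(1-\|v_i\|^2)\sum_l\pi_lp_lp_l^T
$$

with unit vectors $p_l$ and probabilities $\pi_l$. Choose $l$ with probability $\pi_l$. Set $w_i=v_i+\xi p_l$, where $\xi$ has mean zero and is supported on the two roots of $\|v_i+\xi p_l\|^2=1$. The variance of $\xi$ is minus the product of the roots, which is $1-\|v_i\|^2$. Thus $w_i$ has the required moments.

Take the $w_i$ independent. We have

$$
D=\sum_i\mathbb Eg_i(w_i)+\tfrac12\Big\|\sum_iQ_i-T\Big\|^2,
$$

which implies the second inequality. Taking expectations in (8) gives

$$
0\le D-\|A(V-\overline V)\|^2+\sum_i\Big[\tfrac12(1-\|Q_i\|^2)-2(1-\|v_i\|^2)\Big].
$$

Each bracket is nonpositive, because $1-\|Q_i\|^2\le1-\|v_i\|^4\le2(1-\|v_i\|^2)$. □

**2.3. Local coordinates.** Let $V\in\mathcal V$. Call $\Xi\in\mathbb R^{n\times r}$ tangent at $V$ if $\langle\xi_i,v_i\rangle=0$ for all $i$. For tangent $\Xi$ with $\|\Xi\|\le1/2$, define

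$$
\mathcal X_V(\Xi):=WW^T\in\mathcal C_r,\qquad w_i:=\sqrt{1-\|\xi_i\|^2}\,v_i+\xi_i.
$$

The first three derivatives of $\xi_i\mapsto w_i$ are bounded by an absolute constant. Hence those of the $(i,l)$ entry of $\mathcal X_V$ in a unit direction $Z$ are $O(\|z_i\|+\|z_l\|)$. Summing squares and applying the chain rule, we find an absolute constant $c_0$ such that

$$
\|D^k\mathcal X_V\|\le c_0\sqrt n\quad(k=1,2,3),\qquad\|D^3(f\circ\mathcal X_V)\|\le c_0n^{3/2}.\tag{9}
$$

Let $X=VV^T$ and $S:=X-C-\operatorname{Diag}(\operatorname{diag}((X-C)X))$. Expanding to second order gives

$$
D^2(f\circ\mathcal X_V)(0)[\Xi,\Xi]=\|V\Xi^T+\Xi V^T\|^2+2\langle S,\Xi\Xi^T\rangle.\tag{10}
$$

We denote by $\mathcal H_V$ the space of tangent $\Xi$ for which $V^T\Xi$ is symmetric.

It is known that a rank-deficient local minimizer solves the problem without the rank constraint; see [10]. We need a quantitative version.

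LEMMA 2.3. *We have $s_r(\overline V)^2\ge\|\overline X-C\|^2/(20n)$.*

*Proof.* Let $\omega\in\mathbb R^r$ be a unit vector and $x=\overline V\omega$. Draw $p\sim N(0,C)$, and use the tangent rows $\xi_i=p_i(\omega-x_iu_i)$ in (10) at $V=\overline V$, where that form is nonnegative. The $(i,l)$ entry of $\overline V\Xi^T$ is $p_l(x_i-x_l\overline X_{il})$. So the first term of (10) has mean at most $16n\|x\|^2$. Next,

$$
\mathbb E(\Xi\Xi^T)_{il}=C_{il}(1-x_i^2-x_l^2+x_ix_l\overline X_{il}),
$$

which differs from $C_{il}$ by at most $\frac32(x_i^2+x_l^2)$. Every absolute row sum of $S$ is at most $4n$. Also $\langle S,\overline X\rangle=0$ and $\operatorname{diag}(C-\overline X)=0$, so $\langle S,C\rangle=-\|\overline X-C\|^2$. Consequently,

$$
0\le16n\|x\|^2-2\|\overline X-C\|^2+24n\|x\|^2.\qquad\square
$$

## 3. The algorithm and its convergence.

We now describe one run and bound its probability of approaching $\overline V$.

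**3.1. Description of the algorithm.**

ALGORITHM 3.1.

**(S.0)** Set $N:=\lceil12\log_2n\rceil$, $M^0:=0$, and $k:=0$.

**(S.1)** Let $t_k:=n2^{-k}$. Draw $\Gamma^k\in\mathbb R^{n\times r}$ with independent standard normal entries, and set $M:=M^k+t_k\Gamma^k$.

**(S.2)** Find $(V^{k+1},Q^{k+1})\in\mathcal K$ such that

$$
q_M(V^{k+1},Q^{k+1})\le\min_{\mathcal K}q_M+t_k^2.
$$

**(S.3)** Set $M^{k+1}:=AV^{k+1}$ and $k:=k+1$. If $k<N$, go to (S.1).

**(S.4)** Normalize the rows of $V^N$ to obtain $V\in\mathcal V$, replacing any zero row by a unit vector. Apply Newton's method to $F:=f\circ\mathcal X_V$ on the fixed space $\mathcal H_V$, starting from $\Xi^0=0$. Output $X^\ell:=\mathcal X_V(\Xi^\ell)$. If a step is undefined or would leave the ball $\|\Xi\|\le1/2$, keep the current iterate.

Two remarks are in order.

(R1) A run uses only $C$ and $r$. It needs neither $B$ nor $\sigma$.

(R2) The subproblem in (S.2) is a strictly feasible convex quadratic semidefinite program with $n$ blocks of order $r+1$. It has to be solved only to inverse polynomial accuracy. Our cost bounds count these subproblems and the Newton steps, and they assume exact real arithmetic.

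**3.2. Convergence to a global minimizer.** With $\gamma\sim N(0,2I_r)$, define

$$
\chi(t):=2+t^{-2}\sum_i\mathbb E_\gamma\,\psi_i(4t\gamma),\qquad t>0.
$$

Lemma 2.2(i) gives $2\le\chi(t)\le2+8nr\le10n^2$.

THEOREM 3.2. *Let $C$ be any correlation matrix and $\overline V\,\overline V^T$ any global minimizer of* (1). *Then*

$$
\mathbb P\big(\|V^N-\overline V\|\le10n^22^{-N}\big)\ge\exp\Big(-9\sum_{k=0}^{N-1}\chi(t_k)\Big).
$$

*Proof.* Consider iteration $k$, and write $t=t_k$. For a matrix $M$, let $z_i$ be the rows of $Z=4A(M-\overline M)$. Define

$$
\mathcal G_k:=\Big\{M:\ 2t^2+\sum_i\psi_i(z_i)\le2\chi(t)t^2\Big\}.
$$

Suppose that the matrix $M$ in (S.1) lies in $\mathcal G_k$, and let $D$ be as in Lemma 2.2(ii) for $(V^{k+1},Q^{k+1})$. Comparison with $(\overline V,\overline Q)$ in (S.2) gives $2D\le\langle Z,V^{k+1}-\overline V\rangle+2t^2$. The lemma now yields

$$
\|M^{k+1}-\overline M\|^2\le D\le2t^2+\sum_i\psi_i(z_i)\le2\chi(t_k)t_k^2.\tag{11}
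$$

Let $P$ be the law of $M^k+t\Gamma^k$ given the past, and let $\overline P$ be the law of $\overline M+t\Gamma^k$. Each row of $A\Gamma^k$ has law $N(0,2I_r)$. The rows are dependent, but the mean of $\sum_i\psi_i(z_i)$ depends only on their marginal laws. Markov's inequality therefore gives $\overline P(\mathcal G_k)\ge1/2$. By the Cauchy–Schwarz inequality and the formula for a shifted Gaussian density,

$$
\tfrac14\le\overline P(\mathcal G_k)^2\le P(\mathcal G_k)\int\Big(\frac{d\overline P}{dP}\Big)^2dP=P(\mathcal G_k)\exp\big(\|M^k-\overline M\|^2/t_k^2\big).
$$

For $k=0$ the last exponent is at most $2$, since $\|\overline M\|^2=\langle C+I,\overline X\rangle\le2n^2$. For $k\ge1$, if the previous draw was in $\mathcal G_{k-1}$, the exponent is at most $8\chi(t_{k-1})$ by (11). Thus all $N$ draws lie in their sets with probability at least

$$
4^{-N}\exp\Big(-2-8\sum_{k=0}^{N-2}\chi(t_k)\Big)\ge\exp\Big(-9\sum_{k=0}^{N-1}\chi(t_k)\Big).
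$$

On this event, (11) and $A\succeq I$ give $\|V^N-\overline V\|\le\sqrt{20}\,n\,t_{N-1}\le10n^22^{-N}$. □

## 4. Analysis for smoothed data.

From now on $C$ is $\sigma$-smoothed, and $\overline V$ is chosen measurably in $B$. Put

$$
\theta(\beta):=\frac{\beta\sigma}{8r^{3/2}},\quad\alpha_0:=\frac{\theta(1/2)^2}{2},\quad\alpha:=\frac{\alpha_0^2}{80},\quad c:=\frac{\alpha\,\theta(\alpha/2)^2}{8},\quad d:=\lceil c^{-2}\rceil.
$$

The numbers $1/\alpha$, $1/c$, and $d$ are bounded by absolute powers of $2r/\sigma$. We use finitely many conditions of the form $n\ge(2r/\sigma)^{O(1)}/\delta$. They all follow from $n\ge\kappa/\delta$ once $a_0$ is large enough.

**4.1. The leading factors at a minimizer.** We first show that every direction of an optimal configuration is correlated with the leading columns of $B$.

PROPOSITION 4.1. *There is an event $\Omega$ of probability at least $1-\delta/3$ on which*

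$$
s_r(\overline V)^2\ge\alpha n\qquad\text{and}\qquad s_r(B_d^T\overline V)\ge cn.
$$

*Proof.* Let $\Omega$ be the following event: for both $\beta=1/2$ and $\beta=\alpha/2$, and for every unit $a\in\mathbb R^r$, at most $\beta n$ entries of $B_ra$ have absolute value less than $\theta(\beta)$.

A fixed unit vector $a$ has a coordinate of size at least $r^{-1/2}$. By (c), the entries of $B_ra$ are then independent with densities at most $r^{3/2}/\sigma$. Each lies in $[-2\theta(\beta),2\theta(\beta)]$ with probability at most $\beta/2$. Apply Hoeffding's inequality on a $\theta(\beta)$-net of the unit sphere, and use (a) to pass from the net to the sphere. This gives

$$
\mathbb P(\Omega^c)\le2\big(3/\theta(\alpha/2)\big)^r\exp(-\alpha^2n/8)\le\delta/3.
$$

Assume that $\Omega$ holds. Since $C\succeq BB^T\succeq B_rB_r^T$, we have $\lambda_r(C)\ge\alpha_0n$. If $s_r(\overline V)^2<\alpha_0n/2$, Weyl's inequality gives $\|\overline X-C\|\ge\alpha_0n/2$, and Lemma 2.3 gives $s_r(\overline V)^2\ge\alpha n$. The first claim thus holds in either case.

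Let $x=\overline V\omega$ for a unit vector $\omega$. After a rotation we may write $\overline V=[V_0,x]$. Changing signs of entries of $x$ preserves feasibility. Under such changes the objective equals $\|V_0^Tx\|^2-\|B^Tx\|^2$ plus a constant.

Choose a unit vector $a\in\mathbb R^r$ for which the vector $z$ with entries $z_i=x_i^2(B_ra)_i$ satisfies $V_0^Tz=0$. This is possible because there are only $r-1$ linear equations in $a$. Since $|z_i|\le|x_i|$, there are independent random variables $x_i'\in\{x_i,-x_i\}$ with means $z_i$. They satisfy $\mathbb E\|V_0^Tx'\|^2\le n$ and $\mathbb E\|B^Tx'\|^2\ge\|B^Tz\|^2$. Global optimality therefore implies

$$
\|B^Tx\|^2\ge\|B^Tz\|^2-n.
$$

Because $\|x\|^2\ge\alpha n$ and $x_i^2\le1$, the definition of $\Omega$ gives

$$
\|B^Tz\|\ge\langle B_ra,z\rangle=\sum_ix_i^2(B_ra)_i^2\ge\theta(\alpha/2)^2\,\frac{\alpha n}{2}=4cn.
$$

Finally, (b) and $\|x\|^2\le n$ yield $\|B_d^Tx\|^2\ge16c^2n^2-n-n^2/d\ge c^2n^2$. □

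**4.2. Sensitivity to one loading.** The next two estimates use convexity of the optimal value in a single random coefficient, in the spirit of the isolation arguments of [2].

Fix all entries of $B$ except $b_{ij}$. Let $C(x)$ be the matrix with unit diagonal obtained when $b_{ij}$ is replaced by $x\in\mathbb R$. It is affine in $x$, so

$$
\Phi_{ij}(x):=\max_{X\in\mathcal C_r}\big\{\langle C(x),X\rangle-\tfrac12\|X\|^2\big\}
$$

is convex, with slopes in $[-2n,2n]$. The function $\Phi_{ij}$ is independent of $b_{ij}$. For all $X\in\mathcal C_r$ and $\tau\in\mathbb R$,

$$
\Phi_{ij}(b_{ij}+\tau)-\Phi_{ij}(b_{ij})\ge2\tau\sum_{l\ne i}X_{il}b_{lj}-\big(f(X)-f(\overline X)\big).\tag{12}
$$

The distributional second derivative of $\Phi_{ij}$ is a nonnegative measure of mass at most $4n$. Hence the second difference of $\Phi_{ij}$ with step $\tau$ has integral at most $4n\tau^2$. Moreover, $\Phi_{ij}$ has a second-order Taylor expansion almost everywhere, and $\int\Phi_{ij}''\le4n$. Put

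$$
\Delta_{ij}(\tau):=\Phi_{ij}(b_{ij}+\tau)+\Phi_{ij}(b_{ij}-\tau)-2\Phi_{ij}(b_{ij})\ge0.
$$

For nonrandom $\tau$, condition (c) gives

$$
\mathbb E\Delta_{ij}(\tau)\le\frac{4nj\tau^2}{\sigma},\qquad\mathbb E\Phi_{ij}''(b_{ij})\le\frac{4nj}{\sigma}.\tag{13}
$$

PROPOSITION 4.2. *For every $t>0$,*

$$
\mathbb E[\mathbf 1_\Omega\,\chi(t)]\le\kappa_0:=2+\frac{128rd^3}{c^2\sigma}.
$$

*Proof.* Let $m_{ij}:=\sum_{l\ne i}b_{lj}u_l$. In (12), take the matrix obtained by replacing row $i$ of $\overline V$ with a unit vector $w$. Apply Lemma 2.2(i) and maximize over $w$ to get

$$
\Phi_{ij}(b_{ij}+\tau)-\Phi_{ij}(b_{ij})-2\tau\langle m_{ij},u_i\rangle\ge\psi_i(2\tau m_{ij}).
$$

Adding the same inequality for $-\tau$ gives

$$
\psi_i(2\tau m_{ij})+\psi_i(-2\tau m_{ij})\le\Delta_{ij}(\tau).\tag{14}
$$

Fix $z\in\mathbb R^r$, and set $\tau=\sqrt d\,\|z\|/(cn)$. The matrix with rows $m_{i1},\ldots,m_{id}$ differs from $B_d^T\overline V$ by a matrix of norm at most $1$. On $\Omega$, its $r$th singular value is therefore at least $cn/2$. So $z=\sum_{j\le d}a_jm_{ij}$ for some coefficients with $\sum_j|a_j|\le2\tau$. That is, $z$ lies in the convex hull of the points $\pm2\tau m_{ij}$, $j\le d$.

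By (14) and the convexity and nonnegativity of $\psi_i$, we have $\psi_i(z)\le\sum_{j\le d}\Delta_{ij}(\tau)$ on $\Omega$. Then (13) gives

$$
\mathbb E\Big[\mathbf 1_\Omega\sum_i\psi_i(z)\Big]\le\frac{4n^2d^2\tau^2}{\sigma}=\frac{4d^3\|z\|^2}{c^2\sigma}.
$$

It remains to integrate over $z=4t\gamma$, for which $\mathbb E\|z\|^2=32rt^2$. □

PROPOSITION 4.3. *There is an event $\Omega'$ of probability at least $1-\delta/3$ such that the following holds on $\Omega\cap\Omega'$. If $X(s)=W(s)W(s)^T$ for a smooth curve $W(s)$ in $\mathcal V$, and $X(0)=\overline X$, then*

$$
(f\circ X)''(0)\ge n^{-5}\|X'(0)\|^2.
$$

*Proof.* Let $\Omega'$ be the event that, for all $i\le n$ and $j\le d$, the function $\Phi_{ij}$ has a second-order expansion at $b_{ij}$ with $\Phi_{ij}''(b_{ij})\le n^3$. By (13) and Markov's inequality, it fails with probability at most $4d^2/(\sigma n)\le\delta/3$.

Write $Y=X'(0)$ and $k=(f\circ X)''(0)$. Taking $X=\overline X$ in (12) shows that $\Phi'_{ij}(b_{ij})=2\sum_{l\ne i}\overline X_{il}b_{lj}$. Now take $X=X(s)$ and $\tau=2s(YB)_{ij}/n^3$ in (12). Since $\operatorname{diag}(Y)=0$ and $(f\circ X)'(0)=0$, comparison of the terms of order $s^2$ gives $k\ge4(YB)_{ij}^2/n^3$. Averaging over $i$ and $j\le d$, we obtain

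$$
k\ge n^{-5}\|YB_d\|^2.\tag{15}
$$

Let $P:=B_d(\overline V^TB_d)^\dagger$, where $\dagger$ denotes the pseudoinverse. By Proposition 4.1,

$$
\overline V^TP=I,\qquad\|P\|_2\le\frac1{c\sqrt n},\qquad\|YP\|\le\frac{\|YB_d\|}{cn}.
$$

The matrix $Y$ has the form $\overline V\Xi^T+\Xi\overline V^T$, so $(I-\overline VP^T)Y(I-P\overline V^T)=0$. Expanding this identity and using $\|\overline V\|_2\le\sqrt n$ gives

$$
\|Y\|\le\big(2\sqrt n+n\|P\|_2\big)\|YP\|\le\frac{3}{c^2\sqrt n}\|YB_d\|\le\|YB_d\|.
$$

Together with (15), this proves the claim. □

**4.3. Proof of Theorem 1.2 and Corollary 1.3.**

*Proof of Theorem* 1.2. By Propositions 4.1–4.3 and Markov's inequality, with probability at least $1-\delta$ the events $\Omega$ and $\Omega'$ hold and

$$
\sum_{k=0}^{N-1}\chi(t_k)\le3N\kappa_0/\delta.
$$

Fix such an input. We have $N\le19\ln n$, and we choose $a_0$ so that $\kappa\ge513\kappa_0$. The event in Theorem 3.2 then has probability at least $n^{-\kappa/\delta}$. Assume that it occurs. Normalizing a row at most doubles its distance to a given unit vector. Hence the matrix $V$ in (S.4) satisfies

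$$
\|V-\overline V\|\le20n^{-10}\le n^{-9}.
$$

We next locate $\overline X$ in the coordinates at $V$. Let $W=\overline VO$, where the orthogonal matrix $O$ minimizes $\|\overline VO-V\|$. Then $V^TW$ is symmetric, $\|W-V\|\le n^{-9}$, and all $\langle w_i,v_i\rangle$ are positive. The matrix

$$
\overline\Xi:=W-\operatorname{Diag}\big((\langle w_i,v_i\rangle)_i\big)V
$$

therefore lies in $\mathcal H_V$. It satisfies $\|\overline\Xi\|\le n^{-9}$ and $\mathcal X_V(\overline\Xi)=\overline X$. In particular, $\nabla F(\overline\Xi)=0$.

For $\Xi\in\mathcal H_V$,

$$
\|D\mathcal X_V(0)\Xi\|^2=2\|V\Xi^T\|^2+2\|V^T\Xi\|^2\ge2s_r(V)^2\|\Xi\|^2.
$$

Here $s_r(V)\ge\sqrt{\alpha n}-n^{-9}\ge2$. By (9), it follows that $\|D\mathcal X_V(\overline\Xi)\Xi\|\ge\|\Xi\|$. Proposition 4.3, applied to the curves $\mathcal X_V(\overline\Xi+s\Xi)$, now gives $\nabla^2F(\overline\Xi)\succeq n^{-5}I$ on $\mathcal H_V$.

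By (9), $\nabla^2F$ is Lipschitz continuous with constant $n^2$. Thus $\nabla^2F\succeq\frac12n^{-5}I$ within distance $\frac12n^{-7}$ of $\overline\Xi$. In that ball, Taylor's formula gives

$$
\|\Xi^{\ell+1}-\overline\Xi\|\le n^7\|\Xi^\ell-\overline\Xi\|^2.
$$

By induction, every Newton step is accepted and $\|\Xi^\ell-\overline\Xi\|\le n^{-7}n^{-2^{\ell+1}}$. The map $\mathcal X_V$ is $c_0\sqrt n$-Lipschitz, and $f$ is $2n$-Lipschitz on the correlation matrices. Both asserted bounds follow. When $r=1$, we have $\mathcal H_V=\{0\}$, and the argument shows that $X^0=\overline X$. □

*Proof of Corollary* 1.3. Every output of Algorithm 3.1 is feasible, so (i) is Proposition 2.1. For an input as in Theorem 1.2, all runs fail with probability at most $e^{-n}$. A successful run ends with objective error at most $n^{-\log_2(1/\varepsilon)}\le\varepsilon$. Neither selecting the best output nor applying (5) increases this error. □

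## 5. Dependence on the perturbation level.

An elementary reduction shows that the cost cannot be expected to be polynomial in $1/\sigma$.

PROPOSITION 5.1. *Fix $r\ge1$. Suppose that, for every $\widehat C$ and for $C$ generated by* (3), *some algorithm returns with probability at least $1/2$ a feasible matrix whose value is within $\varepsilon$ of the minimum. If its running time is polynomial in $n$, $1/\sigma$, and $1/\varepsilon$, then the maximum cut problem can be solved in randomized polynomial time in the same model of computation.*

*Proof.* Let $G$ be the adjacency matrix of a graph on $q$ vertices, with $q$ large. Let $\widehat C$ be block diagonal, with $r-1$ all-ones blocks of order $m=q^{10}$ and a last block $I-G/q$. This is a correlation matrix. Denote its objective function by $\widehat f$.

For $x\in\{\pm1\}^q$, replacing the last block by $xx^T$ gives a feasible matrix. Its value $f_x$ is at most $2q^2$ and equals $x^TGx/q$ plus a constant. Maximum cuts minimize $f_x$, and every other cut is worse by at least $4/q$.

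Take $\sigma=n^{-4}$ and $\varepsilon=n^{-2}$. Then $|f-\widehat f|\le8n^{-2}$ on $\mathcal C_r$, so a successful output $X=VV^T$ satisfies

$$
\widehat f(X)\le\min_xf_x+17n^{-2}\le3q^2.
$$

Choose one row of $V$ uniformly from each large block. Consider the inner products between distinct chosen rows, and between chosen rows and the last $q$ rows. Their squares have expected sum at most $3q^2/m$. For some choice, all of them are therefore $O(q^{-4})$.

Let $\omega$ be a unit vector orthogonal to these $r-1$ chosen rows. Each of the last $q$ rows is within $O(q^{-4})$ of $\omega$ or $-\omega$. The resulting sign vector $x$ can be read from $X$, up to a common sign, and satisfies $f_x\le\widehat f(X)+O(q^{-2})$. It is thus a maximum cut. □

## 6. Conclusion.

We have replaced a conditional stationarity guarantee for problem (1) by two statements. Stationarity holds for every input correlation matrix, without a hypothesis on multipliers. On smoothed inputs, with fixed rank, perturbation level, and failure probability, a global minimizer is approached quadratically after polynomially many convex subproblems. The key fact is that the total sensitivity of the optimal rows is bounded on average at every scale, independently of $n$.

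The exponent $\kappa/\delta$ is large. The result is a complexity guarantee, and we have not tested the method numerically. Two questions remain. The first is whether the exponent can be made independent of $\delta$, which would follow from a suitable concentration bound for $\sum_k\chi(t_k)$. The second is whether the global guarantee extends to general entrywise weights, for which identity (4) is not available.
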